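\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\D}{\mathcal D}

\title{The four regimes of maximum likelihood estimation in the
Ewens--Pitman model: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Ascolani, Beraha and Favaro on the
maximum likelihood estimator of the discount and strength parameters
$(\alpha,\theta)$ of the Ewens--Pitman model, under their original
assumptions. The main observation is that the likelihood equation for $\theta$
is a weighted sum of the terms in the likelihood equation for $\alpha$.
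Chebyshev's sum inequality then bounds the estimated strength at every sample
size, with no information on the estimated discount. Consistency and rate for
the discount follow together by monotonicity, and the four regimes for the
strength are read from a single equation.
\end{abstract}

\section{Introduction}

\subsection{Background and motivations}

The Ewens--Pitman (EP) model is a family of laws on partitions, indexed by a
discount $\alpha$ and a strength $\theta$; see \citet{pitman2006}. The maximum
likelihood estimator $(\hat\alpha_n,\hat\theta_n)$ has been analysed by
\citet{koriyama2026} for data from the model itself, by \citet{franssen2022}
for independent draws from a regularly varying distribution, and by
\citet{balocchi2026} in both settings. In these works $\hat\alpha_n$ converges
to the growth exponent $\gamma$ of the number of blocks $K_n$.

\citet{ascolani2026} showed that, in general, the limit $\alpha^*$ of
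$\hat\alpha_n$ is determined by the distribution of the block sizes and may
differ from $\gamma$. Their main theorem identifies four regimes, in which
$\hat\theta_n$ grows polynomially, grows like a slowly varying function, stays
bounded, or tends to $-\alpha^*$. Their proof, the only one we know of,
alternates between the two parameters. A rough bound on $\hat\theta_n$ is used
to prove consistency of $\hat\alpha_n$. Consistency improves the bound on
$\hat\theta_n$, and the improved bound gives a rate for $\hat\alpha_n$. The
regimes are then treated in turn.

\subsection{Preview of our contributions}

We remove this alternation. Lemma~\ref{lem:bounds} shows that, for any
partition with $1<K_n<n$, a maximizer with $\hat\theta_n>0$ satisfies
\begin{equation}\label{eq:preview}
\frac{n}{K_n}\le(1+B_n)\Bigl(1+\frac{K_n}{\hat\theta_n}\Bigr)^{B_n},
\end{equation}
where $B_n>0$ is an explicit statistic, at most four times the average
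logarithm of the block sizes. The discount does not appear in
\eqref{eq:preview}. We therefore know from the start that $\hat\theta_n$ is
smaller than $K_n$ by a power of $n$, and after that each likelihood equation
can be solved directly.

Section~\ref{sec:mle} states the theorem and compares the two arguments. The
complete proof is in the Appendix. Besides calculus and the subsequence
criterion for convergence in probability, it uses only textbook properties of
slowly varying functions and of the digamma function, which are stated there.

\section{Maximum likelihood estimation in the Ewens--Pitman model}
\label{sec:mle}

\subsection{The asymptotic behaviour of the estimators}

We observe a random partition of $\{1,\dots,n\}$ into $K_n$ blocks of sizes
$N_{1,n},\dots,N_{K_n,n}$, and $M_{r,n}$ counts the blocks of size $r$. With
$(x)_m=x(x+1)\cdots(x+m-1)$, the EP likelihood is
\begin{equation}\label{eq:likelihood}
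L_n(\alpha,\theta)
=\frac{\prod_{i=1}^{K_n-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}
\prod_{j=1}^{K_n}(1-\alpha)_{N_{j,n}-1},
\end{equation}
defined on $\D=\{(\alpha,\theta):0\le\alpha<1,\ \theta>-\alpha\}$. The data
need not come from the model. The hypotheses are those of
\citet{ascolani2026}.
\begin{itemize}
\item[\textbf{(A)}] For some $\gamma\in(0,1)$, some slowly varying function
$\ell$ and some random variable $C$ with values in $(0,\infty)$,
\[
\frac{K_n}{n^\gamma\ell(n)}\toP C .
\]
\item[\textbf{(B)}] For some probability mass function $(p_r)_{r\ge1}$ with
$p_1<1$ and $\sum_r p_r\log r<\infty$,
\[
\frac{M_{r,n}}{K_n}\toP p_r\quad(r\ge1),\qquad
\log n\sum_{r\ge2}\Bigl|\frac{M_{r,n}}{K_n}-p_r\Bigr|\log r\toP0 .
\]
\end{itemize}
For $a\in[0,1)$ put
\[
h_r(a)=\sum_{i=1}^{r-1}\frac1{i-a},\qquad
F_n(a)=\sum_{r\ge2}\frac{M_{r,n}}{K_n}\,h_r(a),\qquad
F(a)=\sum_{r\ge2}p_r\,h_r(a),
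\]
and let $\alpha^*\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:alphastar}
\alpha^*F(\alpha^*)=1 .
\end{equation}
By (A), the event $\{1<K_n<n\}$ has probability tending to one. On this event
$L_n$ attains its maximum over $\D$ (Lemma~\ref{lem:existence}). Outside it the
estimators may be defined arbitrarily.

\begin{theorem}[\citealp{ascolani2026}]\label{thm:mle}
Assume (A) and (B), and let $(\hat\alpha_n,\hat\theta_n)$ be a global or local
maximizer of $L_n$ on $\D$. Then $\hat\alpha_n=\alpha^*+o_p(1/\log n)$ and,
with $\beta=(\gamma-\alpha^*)/(1-\alpha^*)$,
\[
\hat\theta_n=
\begin{cases}
n^\beta\{\alpha^*C\ell(n)\}^{1/(1-\alpha^*)}(1+o_p(1))
 &\text{if }\alpha^*<\gamma,\\[0.5ex]
\{\gamma C\ell(n)\}^{1/(1-\gamma)}(1+o_p(1))
 &\text{if }\alpha^*=\gamma\text{ and }\ell(n)\to\infty,\\[0.5ex]
O_p(1)&\text{if }\alpha^*=\gamma\text{ and }\ell(n)=O(1),\\[0.5ex]
-\alpha^*+o_p(1)&\text{if }\alpha^*>\gamma .
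\end{cases}
\]
\end{theorem}

This is Theorem~1 of \citet{ascolani2026}, together with the rate in their
Corollary~A.1. A maximizer over the open set $\{0<\alpha<1,\ \theta>-\alpha\}$
is a local maximizer on $\D$, so it is covered. Such a maximizer exists with
probability tending to one, because $\alpha^*>0$.

\begin{remark}\label{rem:idea}
The equation $\partial_\theta\log L_n=0$ can be rearranged as
\[
(1-\alpha)\sum_{i=1}^{K_n-1}\frac{i}{\theta+i\alpha}\cdot\frac1{\theta+i}
=\sum_{i=K_n}^{n-1}\frac1{\theta+i}.
\]
For $\theta>0$, the first factor in the left-hand sum increases with $i$ and
the second decreases, so Chebyshev's sum inequality separates them. The
equation $\partial_\alpha\log L_n=0$ says that the first factors add up to
$K_nF_n(\alpha)$. Since $(1-\alpha)F_n(\alpha)\le F_n(0)$, the discount drops
out, and we obtain \eqref{eq:preview} with $B_n=2F_n(0)$.
\end{remark}

\subsection{The four regimes and connection with earlier proofs}

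Let $\psi=\Gamma'/\Gamma$ be the digamma function, and set
\[
g(\alpha,\theta)=\psi(1+\theta/\alpha)-\alpha\psi(1+\theta),\qquad
R_n=K_n/n^{\alpha^*}.
\]
We derive all four regimes from the relation
\begin{equation}\label{eq:master}
g(\hat\alpha_n,\hat\theta_n)=\log R_n+o_p(1).
\end{equation}
The ratio $R_n$ diverges in the first two regimes, is bounded in the third,
and vanishes in the fourth. The function $g$ is taken from
\citet{koriyama2026}, who write it as $f_\alpha(\theta/\alpha)$ and use it to
describe the limit of $\hat\theta_n$ under the EP model. Related descriptions
appear in \citet[Theorem~3]{franssen2022} and
\citet[Section~6]{balocchi2026}. These results concern the case
$\alpha^*=\gamma$, and we do not rely on them.

Several ingredients are shared with \citet[Appendix~A]{ascolani2026}. They are
the identity \eqref{eq:identity} that combines the two likelihood equations
(their equation (A.11)), the use of the non-singleton blocks to control
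negative values of $\theta$, and the logarithmic expansion of the equation for
$\theta$ when $\theta$ diverges. The difference lies in how one reaches that
expansion. Their first bound is $\hat\theta_n=O_p(K_n/\log n)$, which is too
weak to make the term involving $\theta$ in \eqref{eq:identity} negligible.
They therefore exclude $\hat\alpha_n=0$ separately (their Lemma~A.4), prove
consistency through a four-part lemma on the score function (their Lemma~A.5),
and then bound $\hat\theta_n$ again and apply a Taylor expansion (their
Corollary~A.1).

Inequality \eqref{eq:preview}, which to our knowledge is new, replaces these
steps. It gives $\hat\alpha_nF_n(\hat\alpha_n)=1+o_p(1/\log n)$ at once, and
monotonicity of $F_n$ transfers this rate to $\hat\alpha_n$. We never need a
preliminary bound that keeps $\hat\alpha_n$ away from $0$ or $1$, or
$\hat\theta_n$ away from $-\hat\alpha_n$. Convergence of $F_n$ is used only at
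the two points $0$ and $\alpha^*$.

\section{Discussion}

The proof uses the randomness of the data only to pass to subsequences, and it
uses maximality only through first-order conditions. It therefore applies to
every stationary point of the likelihood, and it gives almost sure conclusions
when (A) and (B) hold almost surely. Relation \eqref{eq:master} also identifies
the limit of $\hat\theta_n$ in the third regime when $\ell(n)$ converges; see
Remark~\ref{rem:third}. We do not address uniqueness of the maximizer or the
fluctuations of the estimators.

\medskip\noindent
\textbf{Declaration of the use of generative AI.}
This note, including its proofs, was written by an AI language model.

\clearpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Theorem \ref{thm:mle}}

The argument has three steps:
\begin{enumerate}
\item For a fixed partition, show that a maximizer exists
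(Lemma~\ref{lem:existence}) and satisfies two explicit bounds
(Lemma~\ref{lem:bounds}).
\item Deduce the rate for $\hat\alpha_n$ from the monotonicity of $F_n$.
\item Obtain \eqref{eq:master} and read off the regimes.
\end{enumerate}

We use three standard facts.
\begin{itemize}
\item If $x_1\le\dots\le x_m$ and $y_1\ge\dots\ge y_m$, then
$m\sum_ix_iy_i\le\sum_ix_i\sum_iy_i$. This is Chebyshev's sum inequality
\citep[Section~2.17]{hardy1952}, obtained by expanding
$\sum_{i,j}(x_i-x_j)(y_i-y_j)\le0$.
\item A slowly varying function satisfies $\ell(n)=n^{o(1)}$
\citep[Proposition~1.3.6]{bingham1989}.
\item The function $\psi$ is continuous on $(0,\infty)$, with
$\psi(x+1)=\psi(x)+1/x$ and $\psi(x)=\log x+o(1)$ as $x\to\infty$
\citep[Section~6.3]{abramowitz1964}. In particular $\psi(x)\to-\infty$ as
$x\downarrow0$.
\end{itemize}

Since $i-a\ge i(1-a)$ and $1/i\le2\log(1+1/i)$ for $i\ge1$, we have
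\begin{equation}\label{eq:h}
\frac1{1-a}\le h_r(a)\le\frac{h_r(0)}{1-a}\le\frac{2\log r}{1-a},
\qquad r\ge2,\quad 0\le a<1 .
\end{equation}
Under (B), the series defining $F$ thus converges locally uniformly on $[0,1)$.
The function $aF(a)$ is continuous and strictly increasing, vanishes at $0$,
and is at least $(1-p_1)a/(1-a)$. Hence \eqref{eq:alphastar} has exactly one
solution.

From now on we write $K=K_n$ and $\theta_+=\max\{\theta,0\}$.

\begin{lemma}\label{lem:existence}
If $1<K<n$, then $L_n$ attains its maximum on $\D$.
\end{lemma}

\begin{proof}
Write
\[
L_n(\alpha,\theta)=\frac{\theta+\alpha}{\theta+1}\,
\prod_{i=2}^{K-1}\frac{\theta+i\alpha}{\theta+i}\,
\prod_{i=K}^{n-1}\frac1{\theta+i}\,
\prod_{j=1}^{K}(1-\alpha)_{N_{j,n}-1}.
\]
Since $1<K<n$, the three products are at most $1$, $1/(\theta+2)$ and
$n!\,(1-\alpha)$, respectively. As $\theta+1=(\theta+\alpha)+(1-\alpha)$, it
follows that $L_n\le n!\min\{\theta+\alpha,\,1-\alpha,\,1/(\theta+2)\}$. Thus
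$L_n$ is positive and continuous, and $\{L_n\ge c\}$ is a compact subset of
$\D$ for every $c>0$.
\end{proof}

At a local maximizer $(\alpha,\theta)\in\D$, differentiation of $\log L_n$ in
$\theta$ and in $\alpha$ gives
\begin{align}
\sum_{i=1}^{K-1}\frac1{\theta+i\alpha}&=\sum_{i=1}^{n-1}\frac1{\theta+i}=:S,
\label{eq:theta}\\
\sum_{i=1}^{K-1}\frac{i}{\theta+i\alpha}&\le KF_n(\alpha),
\quad\text{with equality if }\alpha>0.
\label{eq:alpha}
\end{align}

\begin{lemma}\label{lem:bounds}
Let $1<K<n$ and let $(\alpha,\theta)\in\D$ satisfy
\eqref{eq:theta}--\eqref{eq:alpha}. Put $B=2F_n(0)$ and
$u=\alpha F_n(\alpha)$. Then
\begin{equation}\label{eq:bound-theta}
\frac nK\le(1+B)\Bigl(1+\frac K\theta\Bigr)^{B}\quad\text{if }\theta>0,
\end{equation}
and, whatever the sign of $\theta$,
\begin{equation}\label{eq:bound-u}
-\frac{1+2\theta_+\log n}{K}\le u-1\le\frac{2u\log n}{K-M_{1,n}} .
\end{equation}
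\end{lemma}

\begin{proof}
For \eqref{eq:bound-theta}, let $\theta>0$. Then $x_i=i/(\theta+i\alpha)$ is
increasing in $i$, $y_i=1/(\theta+i)$ is decreasing, and
$1/(\theta+i\alpha)-y_i=(1-\alpha)x_iy_i$. We use first \eqref{eq:theta}, then
Chebyshev's inequality together with \eqref{eq:alpha}, and finally
\eqref{eq:h}:
\[
\sum_{i=K}^{n-1}y_i=(1-\alpha)\sum_{i=1}^{K-1}x_iy_i
\le\frac{K}{K-1}\,(1-\alpha)F_n(\alpha)\sum_{i=1}^{K-1}y_i
\le B\sum_{i=1}^{K-1}y_i .
\]
Comparing the outer sums with integrals of $1/(\theta+x)$ gives
\[
\log\frac{\theta+n}{\theta+K}\le B\log\frac{\theta+K}{\theta},
\qquad\text{that is,}\qquad
\frac n\theta\le\Bigl(1+\frac K\theta\Bigr)^{1+B}-1 .
\]
By the mean value theorem the last expression is at most
$(1+B)(K/\theta)(1+K/\theta)^B$, which proves \eqref{eq:bound-theta}.

For \eqref{eq:bound-u}, multiply \eqref{eq:alpha} by $\alpha$. The result is an
equality even if $\alpha=0$. Adding $\theta$ times \eqref{eq:theta}, we get
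$K-1=Ku+\theta S$, or
\begin{equation}\label{eq:identity}
K(u-1)=-1-\theta S .
\end{equation}
The lower bound follows, because $S>0$ always and $S\le h_n(0)\le2\log n$ when
$\theta>0$. For the upper bound, $\theta>-\alpha$ and \eqref{eq:h} give
\[
-\theta S\le\alpha S\le\alpha h_n(\alpha)\le\frac{\alpha}{1-\alpha}\,2\log n,
\qquad
\frac{\alpha}{1-\alpha}\,(K-M_{1,n})
\le\alpha\sum_{r\ge2}M_{r,n}h_r(\alpha)=Ku .
\]
Hence $-\theta S\le2Ku\log n/(K-M_{1,n})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Every subsequence has a further subsequence along which the limit in (A), the
limit of $M_{1,n}/K$ and the last limit in (B) hold almost surely. It is enough
to prove the conclusions along such a subsequence for each fixed outcome, with
$o$ and $O$ in place of $o_p$ and $O_p$. For $o_p$ this is the subsequence
criterion. For $O_p$, a sequence $(Z_n)$ that is not bounded in probability has
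a subsequence with $\inf_k\mathbb P(|Z_{n_k}|>k)>0$, and no further subsequence
of it is almost surely bounded.

Fix such an outcome and write $(\alpha,\theta)=(\hat\alpha_n,\hat\theta_n)$. By
(A), (B) and \eqref{eq:h},
\begin{equation}\label{eq:data}
K=n^{\gamma+o(1)},\qquad K-M_{1,n}\sim(1-p_1)K,\qquad
F_n(a)=F(a)+o(1/\log n)
\end{equation}
for $a\in\{0,\alpha^*\}$. In particular $1<K<n$ for large $n$.

\medskip\noindent\emph{The discount.}
We have $B\to2F(0)\in(0,\infty)$ and $n/K=n^{1-\gamma+o(1)}$. Fix $\delta$ with
$0<\delta<(1-\gamma)/\{2F(0)\}$. Then \eqref{eq:bound-theta} gives
\begin{equation}\label{eq:small}
-1<\theta\le Kn^{-\delta}\quad\text{for large }n .
\end{equation}
By \eqref{eq:data} and \eqref{eq:small}, both $(1+2\theta_+\log n)/K$ and
$2\log n/(K-M_{1,n})$ are $o(1/\log n)$. So \eqref{eq:bound-u} yields
$u=1+o(1/\log n)$.

Since $F_n$ is increasing, $u\ge\alpha F_n(\alpha^*)$ if $\alpha\ge\alpha^*$,
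and $u\le\alpha F_n(\alpha^*)$ if $\alpha\le\alpha^*$. In both cases $\alpha$
lies between $\alpha^*$ and $u/F_n(\alpha^*)$. As
$F_n(\alpha^*)=1/\alpha^*+o(1/\log n)$, we conclude that
\begin{equation}\label{eq:rate}
\alpha=\alpha^*+o(1/\log n).
\end{equation}

\medskip\noindent\emph{The strength.}
Now $\alpha>0$ for large $n$. Multiply \eqref{eq:theta} by $\alpha$ and apply
$\sum_{i=1}^{m-1}(x+i)^{-1}=\psi(m+x)-\psi(1+x)$ to both sides. Using
\eqref{eq:small} and then \eqref{eq:rate}, we obtain
\begin{equation}\label{eq:g}
\begin{aligned}
g(\alpha,\theta)&=\psi(K+\theta/\alpha)-\alpha\psi(n+\theta)\\
&=\log K-\alpha\log n+o(1)=\log R_n+o(1).
\end{aligned}
\end{equation}
Every limit point $t$ of $\theta$ belongs to $[-\alpha^*,\infty]$. Along a
subsequence on which $\theta\to t$, equation \eqref{eq:g} and the definition
$g(\alpha,\theta)=\psi(1+\theta/\alpha)-\alpha\psi(1+\theta)$ give the
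following.
\begin{itemize}
\item[(i)] If $t=-\alpha^*$, then $\psi(1+\theta/\alpha)\to-\infty$ and
$\psi(1+\theta)\to\psi(1-\alpha^*)$, so $R_n\to0$.
\item[(ii)] If $-\alpha^*<t<\infty$, then
$R_n\to e^{g(\alpha^*,t)}\in(0,\infty)$.
\item[(iii)] If $t=\infty$, then
$g(\alpha,\theta)=(1-\alpha)\log\theta-\log\alpha+o(1)$. Here $\alpha$ may be
replaced by $\alpha^*$, by \eqref{eq:rate} and because $1\le\theta\le n$
eventually. So $R_n\to\infty$ and $\theta\sim(\alpha^*R_n)^{1/(1-\alpha^*)}$.
\end{itemize}

By (A), $R_n\sim Cn^{\gamma-\alpha^*}\ell(n)$. In the first two regimes
$R_n\to\infty$, so only (iii) can occur. Thus $\theta\to\infty$ and
$\theta\sim n^\beta\{\alpha^*C\ell(n)\}^{1/(1-\alpha^*)}$, which is the claim
in both. In the third regime $R_n$ is bounded, so (iii) cannot occur and
$\theta$ is bounded. In the fourth regime $R_n\to0$, so only (i) can occur and
$\theta\to-\alpha^*$.
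\end{proof}

\begin{remark}\label{rem:third}
The same three cases refine the third regime. Let $\alpha^*=\gamma$ and
$\ell(n)\to c<\infty$. If $c=0$, only (i) can occur, and
$\hat\theta_n\toP-\gamma$. If $c>0$, only (ii) can occur, and
$\hat\theta_n$ converges in probability to the solution $t>-\gamma$ of
$g(\gamma,t)=\log(cC)$. The solution is unique, since the series
$\psi'(x)=\sum_{i\ge0}(x+i)^{-2}$ gives
\[
\partial_t g(\gamma,t)
=\gamma\sum_{i\ge1}\bigl\{(t+i\gamma)^{-2}-(t+i)^{-2}\bigr\}>0 .
\]
This is the limit that \citet{koriyama2026} found for data generated by the EP
model.
\end{remark}

\end{document}
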